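# Splice: Tight Cache Replacement Guarantees for Temporal Graph Neural Networks under Staleness Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reusing cached embeddings speeds up the training of temporal graph neural networks (T-GNNs), but old embeddings are inaccurate. The MRD policy of Caerus maximizes the number of cache hits, yet it puts no limit on the age of a reused embedding. We extend its optimality theorem to prescribed staleness limits with a polynomial-time algorithm called Splice. Given $r$ extra cache slots, Splice recomputes at most $1+O(1/r^2)$ times as many embeddings as the best plan that respects the limits, whatever the cache size and trace length. With no extra slots, it obtains a $1-O(m^{-2/3})$ fraction of the optimal hits for cache size $m$, which yields an approximation scheme. Without staleness limits it is exactly optimal. We also prove that both rates are best possible up to constant factors, the first unless P = NP and the second unless NP ⊆ BPP.

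## 1 INTRODUCTION

T-GNNs learn from streams of timestamped interactions, and much of their training time goes into recomputing the embeddings of neighbor nodes. Caerus [1] keeps these embeddings in a cache of size $m$. Its central result [1, Theorem 3] is that the minimum reuse distance (MRD) policy maximizes the number of hits in offline training. Its error bound [1, Theorem 4], however, assumes that reused embeddings are not too stale. Two obstacles separate these results.

- **Unbounded age.** A node that is a neighbor in every batch and never a target always has reuse distance 1. MRD may serve it from a single embedding for the entire trace.
- **Costly repair.** One can run MRD and also recompute embeddings before they expire. This pays separately for space and for freshness, and guarantees a factor of 2 on misses (Section 2.2). To do better, one recomputation must serve both purposes, which couples the choices for all nodes.

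In this work, we determine how closely an efficient policy can approach the optimum when age is limited. Let $H$ and $U$ be the hits and misses of the best plan that uses $m$ slots and respects the limits. Let $F\le U$ be the number of recomputations that the limits force even on an unlimited cache. Our contributions are as follows.

- With $m+r$ slots, Splice respects the limits and loses only $O(\min\{F,H\}/(r+1)^2)$ hits (Theorem 4). The case $F=r=0$ is the exact optimality of [1, Theorem 3].
- With $m$ slots, it obtains $(1-O(m^{-2/3}))H$ hits. This gives a polynomial-time approximation scheme (Theorem 5).
- Neither rate can be improved by more than a constant factor, even when all embeddings have the same lifetime (Theorems 8 and 9). In particular, no efficient variant of MRD stays exactly optimal under staleness limits unless P = NP.

Section 2 defines the problem, Section 3 develops Splice, and Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

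## 2 BACKGROUND

### 2.1 Cache Replacement under Staleness Limits

We use the model of [1] with unit-size embeddings. Batch $t\in\{1,\dots,T\}$ has a set $B_t$ of target nodes and a disjoint set $O_t$ of requested neighbors. Target embeddings are computed for free and overwrite cached copies. A request for $v\in O_t$ is a *hit* if $v\in M_{t-1}$. Otherwise it is a *miss*, and the embedding is recomputed.

A *plan with $m$ slots* chooses caches $M_t\subseteq M_{t-1}\cup B_t\cup O_t$ with $|M_t|\le m$, starting from $M_0=\emptyset$. The trace length is $\nu=T+\sum_t|B_t\cup O_t|$.

**Definition 1 (Fresh Plan).** *Each node $v$ has a nondecreasing deadline function $d_v$ with $s\le d_v(s)\le\infty$. A plan is fresh if an embedding of $v$ computed in batch $s$ is never reused after batch $d_v(s)$.*

A uniform lifetime $\tau$ corresponds to $d_v(s)=s+\tau$. Deadlines can also limit the accumulated learning rate, or the number of new interactions near $v$. The quantities $H$ and $U$ always refer to the best fresh plan with $m$ slots.

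### 2.2 Gaps and Windows

A request with no earlier occurrence of its node is a *cold miss* in every plan. Any other request $v\in O_t$ defines a *gap* $[s,t)$, where $s<t$ is the last batch with $v\in B_s\cup O_s$. The request is a hit exactly when $v$ stays cached throughout the gap. A plan therefore amounts to *keeping* or *dropping* each gap, so that at most $m$ kept gaps contain any given time.

**Definition 2 (Chain, Window, Refresh Set).** *A chain is a maximal sequence $[t_0,t_1),[t_1,t_2),\dots$ of gaps of one node $v$. The gaps from $t_a$ to $t_b$ form a window if $t_b>d_v(t_a)$. A refresh set of a chain is a subset of its gaps that meets all its windows.*

Since $d_v$ is nondecreasing, a plan is fresh if and only if it drops a gap in every window. Thus $F$ is the least number of gaps that meet all windows. The greedy algorithm for piercing intervals finds such a set.

For a vector $k$ indexed by gaps, write $|k|=\sum_g k_g$ and call $\sum_{g\ni t}k_g$ its *load* at time $t$.

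**Lemma 1.** *Let $S$ meet all windows. Suppose that a vector $k$ with entries in $[0,1]$ vanishes on $S$ and has all loads at most an integer $m'$. From $S$ one can compute in polynomial time a fresh plan with $m'$ slots and at least $|k|$ hits.*

*Proof.* The load constraints form an interval matrix, which is totally unimodular. Maximizing $|k|$ over all such vectors therefore has an integral optimum. This optimum drops $S$, so it is fresh. □

This step can be carried out by MRD itself, by treating the request at the end of each gap of $S$ as a target.

**The Repair Baseline.** Take $|S|=F$, and let $k$ be an optimal fresh plan with the gaps of $S$ removed. Lemma 1 gives at least $H-\min\{F,H\}$ hits with $m$ slots, and hence at most $U+F\le 2U$ misses.

### 2.3 Known Tools

**Fact A** (Levy, Ramadas and Rothvoss [11, Theorem 1], after Lovett and Meka [13]). *There is a constant $C_0$ with the following property. Let $u\in[-1,1]^n$, let $v_i\in\mathbb R^n$ be unit vectors, and let $\lambda_i\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le n/32$. A deterministic polynomial-time algorithm finds $u'\in[-1,1]^n$ with at least $n/2$ coordinates in $\{\pm1\}$ and $\langle v_i,u'-u\rangle\le C_0\lambda_i$ for all $i$.*

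As in [11], the running time of our algorithm counts operations on real numbers.

For a coloring $\chi$ with values $\pm1$, write $\chi(A)=\sum_{i\in A}\chi_i$. Call $A$ *balanced* if $\chi(A)=0$.

**Fact B** (Guruswami [8], in the form of Spielman and Zhang [15, Lemma 3.2]). *There is a constant $\delta>0$ such that the following is NP-hard. Given a family of quadruples (4-element sets) in which each element occurs at most three times, distinguish (YES) some coloring balances all quadruples from (NO) every coloring leaves at least a $\delta$ fraction unbalanced.*

## 3 THE SPLICE ALGORITHM

Splice solves a linear program, represents the solution by lists of refresh sets, and repeatedly halves the lists. A chain can switch from one refresh set to another at the price of one extra dropped gap. Switching once per $\sigma$ disagreements costs a $1/\sigma$ fraction of them, and we show that the load error can then be held to $O(\sqrt\sigma)$.

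### 3.1 Balancing a Load Curve

The next lemma adapts the partial coloring argument for permutations of Spencer, Srinivasan and Tetali [14].

**Lemma 2.** *Let $f_1,\dots,f_n:\{0,\dots,T\}\to[-\frac12,\frac12]$ vanish at $0$ and each have total variation at most $\sigma>0$. Write $f(t)=(f_i(t))_i$. Given $u\in[-1,1]^n$ and $a\in\mathbb R^n$, one can compute in polynomial time $u'\in[-1,1]^n$ with at least $n/2$ coordinates in $\{\pm1\}$ such that*
$$\langle a,u'-u\rangle\le0,\qquad |\langle f(t),u'-u\rangle|\le C_1\sqrt\sigma\quad\text{for all }t,$$
*where $C_1$ is an absolute constant.*

*Proof.* We may assume $\sigma\le T$. If $n<256$, choose each $u_i'\in\{\pm1\}$ with $a_i(u_i'-u_i)\le0$. This suffices because $|f_i(t)|\le\min\{\frac12,\sigma\}\le\sqrt\sigma$.

Otherwise let $n_0=\lceil n/256\rceil\le n/128$ and $\ell=256\sigma$. The polygonal curve through $f(0),\dots,f(T)$ has $\ell_1$-length at most $n_0\ell$. Parametrize it by $\ell_1$ arc length as $\Gamma:[0,n_0\ell]\to[-\frac12,\frac12]^n$, keeping it constant after its end. Since $\|z\|_2^2\le\|z\|_\infty\|z\|_1$,
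$$\|\Gamma(x)-\Gamma(y)\|_2\le\sqrt{|x-y|}.$$

Let $J\ge0$ be the least integer with $\ell2^{-J}\le\sqrt\sigma$. For each level $j=0,\dots,J$, divide the domain into $n_02^j$ equal intervals. Apply Fact A to the increments of $\Gamma$ over these intervals, with both signs and $\lambda=8\sqrt j$, and to $a$ with $\lambda=0$. Vectors are normalized, and zero vectors are omitted. There are $O(n\sqrt T)$ vectors, and the hypothesis holds because
$$1+2n_0\sum_{j\ge0}2^je^{-4j}\le4n_0\le n/32 .$$

Each $f(t)$ is a sum of level-0 increments, at most one increment from each later level, and a remainder of $\ell_1$-norm at most $\sqrt\sigma$. The level-0 increments are orthogonal to $u'-u$. Hence
$$|\langle f(t),u'-u\rangle|\le\sum_{j\ge1}8C_0\sqrt{j\,\ell\,2^{-j}}+2\sqrt\sigma=O(\sqrt\sigma).\qquad\square$$

### 3.2 Splicing Refresh Sets

Iterating Lemma 2 until every variable is integral would lose a factor $\log n$. We avoid this by shortening the pieces of chain whose variables remain fractional.

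Given weights $h_g\in[0,1]$, let $h(S)$ be the weight of a set $S$ of gaps. Let $h_t(S)$ be the weight of its members that contain $t$.

**Lemma 3.** *For each index $p$, let $S_p,S_p'$ be refresh sets of one chain, where different indices may share a chain. Put $\Delta=\sum_ph(S_p\triangle S_p')$. For every $\sigma\ge1$, one can compute in polynomial time refresh sets $R_p$ of the same chains with*
$$\sum_ph(R_p)\le\sum_p\frac{h(S_p)+h(S_p')}2+\frac{5\Delta}{\sigma},\tag{1}$$
$$\sum_ph_t(R_p)\ge\sum_p\frac{h_t(S_p)+h_t(S_p')}2-C_2\sqrt\sigma\quad\text{for all }t,\tag{2}$$
*where $C_2$ is an absolute constant.*

*Proof.* Give each $p$ its own copy of its chain. In this copy, a gap $g$ has *mass* $h_g$ if $g\in S_p\triangle S_p'$, and mass $0$ otherwise. The total mass is $\Delta$.

We will declare some gaps to be *cuts*. A *piece* is a maximal run of uncut gaps in a copy. Each piece carries a variable $u\in[-1,1]$ and is *fixed* if $u=\pm1$. Define $y_p(g)=1$ on cuts, and on a piece define
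$$y_p(g)=\tfrac{1+u}2\,\mathbf 1\{g\in S_p\}+\tfrac{1-u}2\,\mathbf 1\{g\in S_p'\}.$$
We track $Y=\sum_{p,g}h_gy_p(g)$ and $Y_t=\sum_p\sum_{g\ni t}h_gy_p(g)$. Initially there are no cuts and all variables are $0$, so $Y$ and $Y_t$ equal the averages in (1) and (2). We use two operations.

- **Cut.** Declare a gap to be a cut. The parts of its piece on either side inherit the variable. This raises $Y$ by at most 1 and lowers no $Y_t$.
- **Color.** Take some unfixed pieces, each of mass at most $\sigma'$. The coefficient $f_i(t)$ of the $i$-th variable in $Y_t$ lies in $[-\frac12,\frac12]$, because the gaps of a chain are disjoint. It vanishes at $t=0$, and its total variation is at most the mass of the piece. Apply Lemma 2, with $a$ the vector of coefficients in $Y$. This fixes at least half of these pieces, does not raise $Y$, and changes each $Y_t$ by at most $C_1\sqrt{\sigma'}$.

First scan each copy, and cut a gap whenever the mass since the last cut, including that gap, exceeds $\sigma$. This makes at most $\Delta/\sigma$ cuts and leaves pieces of mass at most $\sigma$.

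Then run stages $j=0,1,\dots$. At the start of stage $j$, every unfixed piece has mass at most $\sigma_j=\sigma2^{-j}$. Call a piece *heavy* if it is unfixed and has mass above $\sigma_j/2$. There are at most $2\Delta/\sigma_j$ heavy pieces. Apply Color $2j$ times, each time to the pieces that are still heavy. At most
$$4^{-j}\cdot2\Delta/\sigma_j=2^{1-j}\Delta/\sigma$$
remain. Cut each of them at a weighted median gap. Both parts have mass at most $\sigma_{j+1}$, as the next stage requires.

Stop when $\sigma_j$ is below the least positive weight, which takes polynomially many stages in the encoding length. Unfixed pieces now have mass zero, so setting their variables to 1 changes neither $Y$ nor any $Y_t$. Let $R_p=\{g:y_p(g)=1\}$. A window either contains a cut or lies in one piece, on which $R_p$ agrees with $S_p$ or with $S_p'$. So $R_p$ is a refresh set.

There are at most $(1+\sum_{j\ge0}2^{1-j})\Delta/\sigma=5\Delta/\sigma$ cuts, which proves (1). Each $Y_t$ falls by at most $\sum_j2jC_1\sqrt{\sigma2^{-j}}=O(\sqrt\sigma)$, which proves (2). □

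### 3.3 Generating the Cache Plan

We start from the linear program
$$\max|k|\quad\text{s.t.}\quad\sum_{g\ni t}k_g\le m\ \ \forall t,\qquad\sum_{g\in w}(1-k_g)\ge1\ \ \forall\text{ windows }w,\qquad0\le k\le1.\tag{3}$$
Its value is at least $H$. When each chain has a list of refresh sets, $x_g$ denotes the fraction of the sets in the list of $g$'s chain that contain $g$.

**Algorithm 1: Splice**

**Input:** the trace, the deadlines, the cache size $m$, and the number $r$ of extra slots.

1. Set $\sigma=(r/(5C_2))^2$. If $\sigma<10$, return the repair baseline.
2. Choose $b$ with $2\nu\le2^b<4\nu$. Solve (3) and round $k$ down to multiples of $2^{-b}$.
3. Lay out the gaps of each chain as consecutive half-open real intervals of lengths $1-k_g$, starting at $0$. For each $\alpha\in\{0,\dots,2^b-1\}/2^b$, add to the chain's list the set of gaps whose intervals meet $\alpha+\mathbb Z$.
4. For $i=b,\dots,1$:
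   - Shrink every listed set to an inclusion-minimal refresh set.
   - Set $h_g=k_g/(1-x_g)$, or $h_g=0$ if $x_g=1$.
   - Pair up the sets within each list. Apply Lemma 3 to all pairs together with parameter $2^i\sigma$, and replace each pair by its set $R_p$.
   - Set $k_g=h_g(1-x_g)$, using the new lists.
5. Each list now holds one set. Apply Lemma 1 to their union, with $m+r$ slots.

**Time Complexity.** Program (3) has $O(\nu^2)$ constraints. The lists have $O(\nu)$ members, and there are $O(\log\nu)$ iterations. Iteration $i$ multiplies $k_g$ by a ratio of integers at most $2^i$, so the weights have $O(b^2)$ bits. Splice therefore runs in deterministic polynomial time.

### 3.4 Approximation Guarantee

**Theorem 4.** *There is an absolute constant $C$ such that, for every instance and every integer $r\ge0$, Splice returns a fresh plan with $m+r$ slots and at least*
$$H-\frac{C\min\{F,H\}}{(r+1)^2}$$
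*hits. In particular, the plan has at most $\big(1+C/(r+1)^2\big)U$ misses.*

*Proof.* If $\sigma<10$, then $r$ is bounded by a constant and the baseline suffices. Assume $\sigma\ge10$.

After Step 2, $k$ is feasible for (3) and $|k|\ge H-\frac12$. In Step 3, each window occupies an interval of length at least 1, so every listed set is a refresh set. Moreover $x_g=1-k_g$. Step 4 preserves the invariant $0\le k_g\le1-x_g$, because shrinking only lowers $x_g$, and so $h_g\in[0,1]$.

Every gap of a minimal refresh set has a window that contains no other gap of the set. Such windows for the first, third, fifth, … gaps are pairwise disjoint. A minimal refresh set is thus at most twice as large as a minimum one, and after shrinking $\sum_gx_g\le2F$.

In iteration $i$, a gap $g$ lies in the symmetric difference of at most $2^i\min\{x_g,1-x_g\}$ pairs. Since $h_g\le1$ and $h_g(1-x_g)=k_g$,
$$\Delta\le2^i\min\{2F,|k|\}.$$
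Divide (1) and (2) by the new list length $2^{i-1}$. We find that iteration $i$ lowers $|k|$ by at most $10\cdot2^{-i}\min\{2F,|k|\}/\sigma$ and raises each load by at most $2C_22^{-i/2}\sqrt\sigma$.

Summing over $i$, the final loads are at most $m+5C_2\sqrt\sigma=m+r$. The final value $|k|$ is at least $H-\frac12-20F/\sigma$. It is also at least $(1-10/\sigma)(H-\frac12)$, because $\prod_i(1-10\cdot2^{-i}/\sigma)\ge1-10/\sigma$. By the invariant, $k$ vanishes on the remaining refresh sets, so Lemma 1 applies.

The plan therefore falls short of $H$ by at most $\frac12+\eta$, where $\eta=20\min\{F,H\}/\sigma$. The shortfall is an integer, so it is at most $0$ if $\eta<\frac12$. In all cases it is at most $2\eta$, which proves the bound on hits. The bound on misses follows because hits and misses have a fixed sum and $F\le U$. □

**Theorem 5.** *For $m\ge1$, a fresh plan with $m$ slots and at least $(1-(C+1)m^{-2/3})H$ hits can be computed in polynomial time. For every $\varepsilon\in(0,1)$, one with at least $(1-\varepsilon)H$ hits can be computed in time $\nu^{O(\varepsilon^{-3/2})}$.*

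*Proof.* Let $r=\lfloor m^{1/3}\rfloor$. The kept gaps of an optimal plan are intervals with at most $m$ over any point, so they split into $m$ families of disjoint intervals. Dropping the $r$ smallest families leaves a fresh plan with $m-r$ slots and at least $(1-m^{-2/3})H$ hits. Apply Theorem 4 with cache size $m-r$ and $r$ extra slots, noting that $(r+1)^2\ge m^{2/3}$.

This gives the second claim when $m\ge((C+1)/\varepsilon)^{3/2}$. For smaller $m$, use exact dynamic programming over the batches. A state lists the cached nodes and the batches in which their embeddings were computed, so there are at most $(\nu+1)^m$ states. □

**Implication.** An allowance of $O(1/\sqrt\varepsilon)$ slots brings recomputation within a factor $1+\varepsilon$ of optimal, for every graph, cache size and choice of deadlines. No hits are lost once $(r+1)^2>CF$. Without staleness limits $F=0$, so this already holds at $r=0$.

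## 4 PROOF OF OPTIMALITY

We now show that both rates are tight. In the hard instances, each node chooses between two refresh patterns, which encode the two colors in Fact B. A node can change its pattern for one extra miss. We therefore first need a form of Fact B that tolerates changing colorings.

### 4.1 Colorings That Change over Time

Let $P$ be a power of two. Call a matrix $W\in\{\pm1\}^{P\times D}$ with rows $W_p$ *good* if all $z_1,\dots,z_P\in[-1,1]^D$ satisfy
$$\sum_p|\langle W_p,z_p\rangle|\ge\frac12\sum_p\|z_p\|_2-176\sqrt P\,\big(D+V(z)\big),\tag{4}$$
where $V(z)=\sum_{p<P}\|z_{p+1}-z_p\|_1$.

**Lemma 6.** *A uniformly random $W$ is good with probability at least $3/4$.*

The proof is in Appendix A.

A *schedule* on $N$ elements consists of $Q$ *rounds*. Each round is a family of at most $2N/D$ disjoint nonempty *blocks*, whose sizes are divisible by 4. For colorings $\chi^1,\dots,\chi^Q$, define the *imbalance* and the number of *switches* by
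$$I=\sum_q\ \sum_{A\text{ in round }q}|\chi^q(A)|,\qquad X=|\{(i,q):\chi_i^q\ne\chi_i^{q+1}\}|.$$

Given an instance of Fact B, delete unused elements and take two disjoint copies. This preserves both cases. Let $N$ be the resulting number of elements.

**Lemma 7.** *There is a constant $\gamma\in(0,1)$ with the following property. For every integer $1\le D\le N$ there is a power of two $P=O(D)$, depending only on $D$, such that from any $W\in\{\pm1\}^{P\times D}$ one can build in polynomial time a schedule with $Q\ge20D/\gamma$ rounds for which:*

- *in the YES case, one coloring balances every block and the whole ground set;*
- *in the NO case, if $W$ is good, every sequence of colorings satisfies*
$$I/\sqrt D+X\ge\gamma NQ/D.\tag{5}$$

*Proof.* Choose $P\in[C_3D,2C_3D)$ for a large constant $C_3$. Each quadruple meets at most eight others, so the quadruples split greedily into nine classes of disjoint sets. Split each class into at most $\lceil N/(4D)\rceil\le N/D$ groups of at most $D$ quadruples.

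A *sweep* has $P$ consecutive rounds for each class. In the $p$-th of these rounds, each group of the class contributes two blocks. One is the union of its $j$-th quadruples over all $j$ with $W_{pj}=1$, and the other is the union of the rest. Empty blocks are omitted. The schedule repeats the sweep.

In the YES case, use a balancing coloring on one copy and its negative on the other.

In the NO case, consider one sweep, with imbalance $I_0$ and $X_0$ internal switches. There are at least $N/4$ quadruples, so its first coloring leaves at least $\delta N/4$ unbalanced. All but at most $3X_0$ of these stay unbalanced throughout the sweep.

For each group, let $z_p$ list the values $\chi(S)/4$ of its quadruples $S$ in its $p$-th round, padded with zeros. Its two blocks contribute at least $4|\langle W_p,z_p\rangle|$ to $I_0$. An unbalanced quadruple gives an entry of absolute value at least $\frac12$, and $\|z_p\|_2\ge\|z_p\|_1/\sqrt D$. There are at most $9N/D$ groups, and their variations $V(z)$ sum to at most $X_0$. Summing (4) over the groups gives
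$$I_0\ge\frac{P(\delta N/4-3X_0)}{\sqrt D}-704\sqrt P\,(9N+X_0)\ge\frac{\delta NP}{8\sqrt D}-O(\sqrt D)\,X_0,$$
where the last step holds once $C_3$ is large enough in terms of $\delta$.

Summing over the $Q/(9P)$ sweeps proves (5), with $\gamma$ independent of the number of sweeps. Take the fewest sweeps for which $Q\ge20D/\gamma$. □

Number the blocks of each round $1,2,\dots$. The *position* of an element in a round is the number of its block, or $0$ if it is in no block. Positions are less than $N$. Both reductions below number batches from $0$, allow empty batches, have no target nodes, and use the uniform lifetime $\tau=3N$.

### 4.2 Lower Bound for Cache Hits

**Theorem 8.** *There is a constant $c>0$ such that, unless NP ⊆ BPP, no polynomial-time algorithm always finds a fresh plan with $m$ slots and at least $(1-c\,m^{-2/3})H$ hits.*

*Proof.* Apply Lemma 7 with $D=\lceil N^{2/3}\rceil$ and a random $W$. The nodes are the $N$ elements, and $m=N/2$.

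There are periods $j=0,\dots,2Q+1$. Periods $2q-1$ and $2q$ use the positions of round $q$, and in the first and last period all positions are $0$. In period $j$, a node with position $y$ is requested in batch $2Nj+y$. Its gaps are numbered $1,\dots,2Q+1$. Each gap is shorter than $\tau$, and any two consecutive gaps are together longer than $\tau$. So a plan is fresh exactly when no node keeps two consecutive gaps.

**YES case.** Nodes of color $+1$ keep their odd gaps, and the others keep their even gaps. Every batch requests a balanced set, so the load stays at $N/2$ until the last batch. The plan has $H_0=(2Q+1)N/2$ hits.

**NO case.** Suppose $W$ is good, and take a fresh plan with $H_0-E$ hits. Let $\kappa_{i,j}$ indicate that node $i$ keeps gap $j$. All $j$-th gaps contain the time $2Nj-1$. Hence the numbers $e_j=N/2-\sum_i\kappa_{i,j}$ are nonnegative, and they sum to $E$. Put
$$\omega_{i,j}=1-\kappa_{i,j}-\kappa_{i,j+1}\in\{0,1\},\qquad a_j=\sum_i\omega_{i,j}=e_j+e_{j+1},\qquad\chi^q_i=2\kappa_{i,2q-1}-1 .$$
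Then $\sum_ja_j\le2E$. A switch at $(i,q)$ forces $\omega_{i,2q-1}+\omega_{i,2q}\ge1$, so $X\le2E$. Also,
$$\kappa_{i,2q}-\kappa_{i,2q-1}=-\chi_i^q-\omega_{i,2q-1},\qquad\kappa_{i,2q+1}-\kappa_{i,2q}\ge\chi_i^q-\omega_{i,2q}.$$

Let $Z_y$ be the set of nodes with position at most $y$ in round $q$. The loads at offset $y$ of periods $2q-1$ and $2q$ are, respectively, at least
$$N/2-e_{2q-1}-\chi^q(Z_y)-a_{2q-1}\quad\text{and}\quad N/2-e_{2q}+\chi^q(Z_y)-a_{2q}.$$
Both loads are at most $N/2$, so $-2a_{2q-1}\le\chi^q(Z_y)\le2a_{2q}$. Each block has the form $Z_y\setminus Z_{y-1}$ and thus contributes at most $2(a_{2q-1}+a_{2q})$ to $I$. Therefore $I\le8NE/D$.

Since $D^{3/2}\ge N$, inequality (5) gives $10E\ge\gamma NQ/D$. That is, $E=\Omega(m^{-2/3})H_0$.

For small enough $c$, comparing the algorithm's hits with $(1-c\,m^{-2/3})H_0$ thus decides the problem of Fact B with probability at least $3/4$. □

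### 4.3 Lower Bound for Cache Misses

**Theorem 9.** *There is a constant $c>0$ such that, for every fixed integer $r\ge0$, it is NP-hard to find a fresh plan with $m+r$ slots and at most $(1+c/(r+1)^2)U$ misses.*

*Proof.* Apply Lemma 7 with $D=\lceil(16(r+1)/\gamma)^2\rceil$. As $D$ is a constant, a good matrix $W$ can be built into the reduction, and instances with $N<D$ can be solved directly. Let $m=N$.

**Construction.** There are periods $j=0,\dots,2Q-1$, each of $11N$ batches. Periods $2q-2$ and $2q-1$ use round $q$. Consider an element with position $y$ in the current period and $y'$ in the next. It is requested at the offsets $0,1,\dots,N$. Except in the last period, it is also requested at the offsets
$$3N+y+1,\qquad6N,\qquad8N+y'.$$
This creates $N$ unit gaps, followed by four long gaps with lengths in $[2N,3N]$. In each period, a block $A$ with number $y$ also gets $|A|/2$ new *filler* nodes, requested only at offsets $y$ and $y+1$.

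*Mark* each element's long gaps and its unit gap $[y,y+1)$ in every period. Number its marked gaps $0,\dots,2K-1$, where $K=5Q-2$. The marked unit gap of period $j$ has number $5j$. Two properties hold.

1. Two consecutive marked gaps, together with the gaps between them, form a window. Their span is $3N+1$ if one is a unit gap, and at least $4N$ otherwise.
2. The even marked gaps form a refresh set, and so do the odd ones. In either case, each remaining run of gaps is a single long gap, or lies within $[0,N)$, $[y+1,3N+y+1)$ or $[8N+y',11N+y')$.

Let $U_0$ be $NK$ plus the number of cold misses. There are at most $N+NQ$ cold misses, so $U_0\le6NQ$.

**YES case.** Elements of color $+1$ drop their even marked gaps, and the others drop their odd ones. All other gaps are kept. At the offset of a block $A$, exactly half of its members drop their gap, which makes room for its fillers. Hence $U\le U_0$.

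**NO case.** Take a fresh plan with $N+r$ slots and $U_0+E$ misses. Give a marked gap the *sign* $+1$ if it is even and dropped, or odd and kept. Give it the sign $-1$ otherwise. Call every dropped unmarked gap, including those of fillers, a *stray*.

Fix an element that drops $\mu$ marked gaps and $w$ unmarked ones. Among its $2K-1$ pairs of consecutive marked gaps, let $a$ have both gaps dropped and $a'$ have both kept. Its sign changes $a+a'$ times. Property 1 gives $a'\le w$, and counting dropped gaps over all pairs gives $2\mu\ge2K-1+a-a'$. Hence
$$2(\mu+w-K)+1\ge a-a'+2w\ge\max\{w,\ a+a'\}.$$
Sum over the elements, and note that each dropped filler gap adds 1 to $E$. In total there are at most $2E+N$ strays and at most $2E+N$ sign changes.

Let $\chi^q$ and $\tilde\chi^q$ be the signs of the marked unit gaps in periods $2q-2$ and $2q-1$. Then $X\le2E+N$.

Consider a block $A$ of round $q$. In each of the two periods, $N+|A|/2$ gaps contain its offset, so at least $|A|/2-r$ of them are dropped. The marked ones among them belong exactly to the members of $A$. Of these, $(|A|+\chi^q(A))/2$ are dropped in the first period and $(|A|-\tilde\chi^q(A))/2$ in the second. If $w_A$ and $\tilde w_A$ count the strays at these two times, then
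$$-\chi^q(A)\le2r+2w_A,\qquad\tilde\chi^q(A)\le2r+2\tilde w_A .$$
Moreover, $\chi^q(A)-\tilde\chi^q(A)$ is at most twice the number of sign changes of members of $A$ between the two times. Strays are unit gaps, so each is counted at most once. Summing over the at most $2NQ/D$ blocks gives
$$I\le4rNQ/D+4(2E+N).$$
By (5) and the choices of $D$ and $Q$,
$$\frac{\gamma NQ}D\le\frac{4rNQ}{D^{3/2}}+5N+10E\le\frac{\gamma NQ}{2D}+10E.$$
So $E\ge\gamma U_0/(120D)=\Omega(U_0/(r+1)^2)$, with an absolute implied constant. For small enough $c$, a plan as in the theorem distinguishes the two cases. □

## 5 RELATED WORK

**Offline Caching.** MRD [1] adapts Belady's rule [4] to batches and free target updates. Linear programs and additional cache space were used for pages of varying size by Albers, Arora and Khanna [2]. These models do not limit the age of a cached item.

**Caching with Expiration.** The closest earlier model is paging with expiration times, studied by Gopalan et al. [6] and Kimbrel [9]. That work mainly concerns online algorithms, although [6] also discusses the offline problem. For our problem we know of no earlier hardness result, no approximation scheme, and no guarantee on misses better than the elementary factor 2 of Section 2.2. Caching with time windows [7] is a different problem, in which deadlines apply to requests rather than to cached copies.

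**Discrepancy.** Halving lists follows the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [12]. Bansal, Rohwedder and Svensson [3] combined such rounding with prefix discrepancy for scheduling. Lemma 2 follows [14], where completing the coloring costs a logarithmic factor. The cuts in Lemma 3 are what remove that factor here.

Amplifying set splitting by a matrix is due to Charikar, Newman and Nikolov [5], and doing so on groups of disjoint sets appears in [15]. Our reductions must in addition withstand colorings that change between rows. The symmetrization and contraction steps in Appendix A are standard [10].

## 6 CONCLUSION

We extended the optimality theorem for MRD to caches with staleness limits. The best efficient guarantee is $1+\Theta(1/(r+1)^2)$ for misses with $r$ extra slots, and $1-\Theta(m^{-2/3})$ for hits with none, under the stated complexity assumptions. The results are worst-case bounds for unit-size embeddings. We have not optimized the constants or evaluated Splice experimentally.

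## A PROOF OF LEMMA 6

We first bound the linear form $\sum_p\langle W_p,z_p\rangle$ and then pass to absolute values. All suprema range over $z_1,\dots,z_P\in[-1,1]^D$.

### A.1 Bounding the Linear Form

For a dyadic interval $J\subseteq\{1,\dots,P\}$ of length $\ell\ge2$, let $\psi_J$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. The Haar expansion of coordinate $j$ is
$$z_{pj}=\bar z_j+\sum_J\beta_{jJ}\psi_J(p).$$
Here $|\bar z_j|\le1$, and $\beta_{jJ}$ is half the difference of the means on the two halves of $J$. So $|\beta_{jJ}|\le\min\{1,V_{jJ}\}$, where $V_{jJ}$ is the variation of coordinate $j$ inside $J$.

Put $Y_{jJ}=\sum_pW_{pj}\psi_J(p)$ and $\theta_\ell=(P\ell)^{1/4}$. Considering the cases $|Y_{jJ}|\le\theta_\ell$ and $|Y_{jJ}|>\theta_\ell$ gives
$$|\beta_{jJ}Y_{jJ}|\le\theta_\ell V_{jJ}+Y_{jJ}^4/\theta_\ell^3 .$$
Sum over the $DP/\ell$ pairs $(j,J)$ with $|J|=\ell$. The first terms total at most $\theta_\ell V(z)$. The second terms do not depend on $z$. Since $\mathbb EY_{jJ}^4\le3\ell^2$, their expected total is at most $3DP\ell/\theta_\ell^3=3D\theta_\ell$.

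Over all dyadic lengths, $\sum_\ell\theta_\ell\le\sqrt P/(1-2^{-1/4})\le7\sqrt P$. The means $\bar z_j$ contribute at most $\sum_j|\sum_pW_{pj}|$, whose expectation is at most $D\sqrt P$. Hence
$$\mathbb E\sup_z\Big[\sum_p\langle W_p,z_p\rangle-7\sqrt P\,V(z)\Big]\le22D\sqrt P.\tag{6}$$

### A.2 Bounding the Deviation

Define
$$\Xi=\sup_z\Big[\sum_p\big(\mathbb E|\langle W_p,z_p\rangle|-|\langle W_p,z_p\rangle|\big)-14\sqrt P\,V(z)\Big].$$
Taking $z=0$ shows that $\Xi\ge0$. Replace the inner expectations by an independent copy of $W$, using Jensen's inequality. Exchange corresponding rows of the two copies according to independent uniform signs $\xi_p$, and split the supremum in two. This gives
$$\mathbb E\,\Xi\le2\,\mathbb E\sup_z\Big[\sum_p\xi_p|\langle W_p,z_p\rangle|-7\sqrt P\,V(z)\Big].$$

For any bounded functions $\phi$ and $a$ of $z$,
$$\sup(\phi+|a|)+\sup(\phi-|a|)\le\sup_{z,z'}\big[\phi(z)+\phi(z')+|a(z)-a(z')|\big]=\sup(\phi+a)+\sup(\phi-a).$$
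Apply this to one index $p$ at a time, conditioning on $W$ and the other signs. It removes all the absolute values. The rows $\xi_pW_p$ are again independent and uniform, so (6) yields $\mathbb E\,\Xi\le44D\sqrt P$. By Markov's inequality, $\Xi\le176D\sqrt P$ with probability at least $3/4$.

Finally, $Y=\langle W_p,z_p\rangle$ satisfies $\mathbb EY^2=\|z_p\|_2^2$ and $\mathbb EY^4\le3\|z_p\|_2^4$. Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ gives $\mathbb E|Y|\ge\|z_p\|_2/\sqrt3\ge\|z_p\|_2/2$. Together with the bound on $\Xi$, this proves (4). □
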